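# On the First-Layer Rank Required for $\ell_\infty$ Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning and low-rank approximation can harm adversarial robustness, but upper bounds on Lipschitz constants cannot tell how much of the harm is unavoidable. We answer this question for the first layer of a network that must classify a finite dataset robustly. Fix $\rho\in(0,1]$, and let $r$ be the largest odd integer not exceeding $1/\rho$. In the worst case over datasets of $n$ points in arbitrary dimension, the first-layer rank needed to retain a fraction $\rho$ of the best possible $\ell_\infty$ radius is
$$\Theta_\rho\big(n^{1+1/r}\big).$$
The exponent thus takes the values $2,4/3,6/5,\dots$, whereas rank $n-1$ always suffices against $\ell_2$ attacks. Earlier lower bounds known to us are at most linear in $n$. Our lower bound permits arbitrary later layers, and shows that robust accuracy can fall to chance on a linearly separable task. The upper bound is attained by ReLU networks whose first-layer neurons each read one input coordinate. We also give a linear program that determines the required rank on each individual dataset, up to logarithmic factors and a fixed, arbitrarily small relative change in the radius.

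## 1 Introduction

A deployed network is often expected to be both small and resistant to adversarial perturbations. Barsbey et al. (2026) argue that these goals are in tension. They bound operator norms and Lipschitz constants in terms of neuron and spectral compressibility, and find experimentally that both forms of compressibility reduce robustness. Their analysis suggests remedies, including equalizing the norms of the dominant rows and making each row sparse. They caution that such remedies may not remove the whole effect.

Their bounds leave the size of the unavoidable loss open. A large upper bound on a Lipschitz constant does not imply that an attack exists, and neither does a large operator norm in one layer. Lower bounds on actual vulnerability come from work on robust memorization. The strongest we know of show that the first layer may need about one neuron per sample (Kim et al., 2025). For $\ell_2$ attacks this is the right order, since projecting onto the affine span of the data costs no robustness.

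In this paper we show that $\ell_\infty$ robustness can require polynomially more directions than the data span, and we find the exact exponent. Our contributions are:

1. We determine the **worst-case first-layer rank** needed for each fixed fraction of the optimal $\ell_\infty$ radius, up to constant factors, when the input dimension is unrestricted. Sparse rows of equal norm attain this order, and no other remedy improves on it.
2. We give a **linear program for each dataset** that bounds the required rank from both sides, up to logarithmic factors and a small change in the radius.
3. We extend the lower bound to **approximate neuron compressibility**, for Lipschitz certificates in which the first layer enters through its operator norm.
4. We show that **quadratic rank** is also needed near the optimal radius for Gaussian data of sufficiently high dimension, and in the worst case for every $\ell_p$ attack with $p\ne2$.

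## 2 Setup

**Notation.** We write $\phi$ for the ReLU and $\|W\|_\infty$ for the largest $\ell_1$ norm of a row of $W$. A dataset $S$ consists of $n$ samples $(x_v,y_v)$ with $x_v\in\mathbb R^d$. Its label set $\mathcal Y$ has at least two elements. A *conflict* is an unordered pair of samples with different labels. The set $Z$ contains one difference $z=x_u-x_v$ for each conflict, and we assume $0\notin Z$. For an attack norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, put
$$\delta^*=\tfrac12\min_{z\in Z}\|z\|,\qquad D=\max_{z\in Z}\|z\|.$$

**Adversarial robustness.** A classifier is *$\delta$-robust* at $(x,y)$ if it predicts $y$ at $x+\xi$ whenever $\|\xi\|<\delta$. It is $\delta$-robust on $S$ if this holds at every sample. The largest feasible radius is $\delta^*$, attained by the nearest-neighbor rule. For a distribution $\pi$ on $S$, the robust accuracy $\mathrm{RA}_\pi(\delta)$ is the probability of drawing a sample at which the classifier is $\delta$-robust.

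**Neural networks.** A *rank-$k$ classifier* is a map $x\mapsto G(Wx)$, where $W$ has rank at most $k$ and $G$ is arbitrary. Biases, activations and all later layers are absorbed into $G$. Our lower bounds therefore apply to any network without a connection that bypasses the first layer. Our constructions are fully connected ReLU networks with biases.

**Structured compressibility.** Following Barsbey et al. (2026), a vector is $(1,k,\epsilon)$-compressible if the entries outside its $k$ largest carry at most a fraction $\epsilon$ of its $\ell_1$ norm. Its *spread* is zero when those $k$ entries have equal magnitude. Neuron compressibility refers to the vector of row $\ell_1$ norms, and spectral compressibility to the singular values. In both cases, keeping the $k$ dominant terms leaves a matrix of rank at most $k$.

We mainly study this compressed matrix. Before compression, one can make a ReLU layer as compressible as desired without changing the network's function, by scaling up one neuron and scaling down its outgoing weights.

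**Definition 2.1 (Robust rank).** For $0<\delta\le\delta^*$, let $\kappa_p(S,\delta)$ be the least $k$ such that some rank-$k$ classifier is $\delta$-robust on $S$ against $\ell_p$ attacks. For $\rho\in(0,1]$, let $K_p(n,\rho)$ be the maximum of $\kappa_p(S,\rho\delta^*)$ over all datasets with at most $n$ samples, in any dimension.

## 3 Rank-based adversarial robustness bounds

**Motivating example.** Take $n/2$ positive and $n/2$ negative samples, and create one coordinate for each positive $a$ and negative $b$. This coordinate equals $0$ at $a$, $1/3$ at the other negative samples, $2/3$ at the other positive samples, and $1$ at $b$. It separates its own conflict by $1$ and every other conflict by $1/3$.

The data span at most $n$ dimensions. Yet to retain more than a third of the optimal radius, the first layer must give weight to each of the $n^2/4$ coordinates. A trace argument shows that mixing coordinates saves only a constant factor.

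**Worst-case compression.** At smaller radii, a coordinate that separates one conflict may be forced to separate others. With two classes, a path of $r$ conflicts has differently labeled endpoints when $r$ is odd. A coordinate that separates the endpoints by $2\delta^*$ must separate some step by $2\delta^*/r$. Hard datasets therefore correspond to graphs with many edges and few short paths between any two vertices.

**Theorem 3.1.** *Let $r\ge1$ be odd.*

**(a) Neuron compression suffices.** *For every attack norm and every dataset of $n$ samples, some ReLU network is $(\delta^*/r)$-robust and has*
$$k\le 2r^3n^{1+1/r}$$
*neurons in its first layer. Every hidden layer has at most $k+|\mathcal Y|+2$ neurons. For $\ell_\infty$ attacks, the first-layer rows are signed coordinate vectors.*

**(b) Spectral compression does no better.** *Consider $\ell_\infty$ attacks. There is $c_r>0$ such that, for all large $n$, there are a two-class dataset of at most $n$ points in $[0,1]^d$, with $d\le n^2/4+1$ and $\delta^*=1/2$, and a label-balanced distribution $\pi$ on it, with the following properties. A linear classifier is $\delta^*/(r+2)$-robust on the dataset. For every $\rho\in(\frac1{r+2},1]$, every rank-$k$ classifier satisfies*
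$$\mathrm{RA}_\pi(\rho\delta^*)\le\frac12+\frac{k}{c_r\,(\rho-\frac1{r+2})\,n^{1+1/r}}.\tag{1}$$

*Consequently, if $\rho\in(0,1]$ is fixed and $r$ is the largest odd integer at most $1/\rho$, then*
$$K_\infty(n,\rho)=\Theta_\rho\big(n^{1+1/r}\big).$$

The first few cases are as follows.

| Fraction $\rho$ retained | $(1/3,1]$ | $(1/5,1/3]$ | $(1/7,1/5]$ | $(1/9,1/7]$ |
|---|---|---|---|---|
| Order of $K_\infty(n,\rho)$ | $n^2$ | $n^{4/3}$ | $n^{6/5}$ | $n^{8/7}$ |

In particular, rank $n^{1+o(1)}$ guarantees no fixed fraction of the optimal $\ell_\infty$ radius. Since (a) controls every layer, the theorem also gives the order of the minimum network width. For two classes and $\rho=1$, the proof gives the exact worst-case rank, $\lfloor n^2/4\rfloor$.

The theorem shows how far the remedies of Barsbey et al. can go. The $\ell_\infty$ layer in (a) has zero spread and one nonzero entry per row, so their two prescriptions are compatible with the optimal worst-case order. Below that order, (1) leaves robust accuracy at $1/2+o(1)$, whatever the spread, Frobenius norm, interlayer alignment or training procedure.

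**Compression on a given dataset.** A particular dataset may be far more compressible than the worst case. To measure this for $\ell_\infty$ attacks, we assign a weight $\mu_i$ to each coordinate and require every conflict to receive enough weight from the coordinates that separate it:
$$\tau(\delta)=\min\Big\{\sum_{i=1}^d\mu_i:\ \mu\ge0,\ \sum_{i:\,|z_i|\ge2\delta}\mu_i|z_i|\ge2\delta\ \text{ for all }z\in Z\Big\}.\tag{2}$$
This linear program has $d$ variables and fewer than $n^2/2$ covering constraints.

**Theorem 3.2.** *Let $S$ be any dataset, consider $\ell_\infty$ attacks, and let $0<\delta\le\delta^*$. Put $J=1+\lfloor\log_2\min\{d,D/(2\delta)\}\rfloor$.*

**(a) Lower bound.** *If $\eta>0$ and $(1+\eta)\delta\le\delta^*$, then*
$$\kappa_\infty(S,(1+\eta)\delta)\ge\eta\,\tau(\delta).$$

**(b) Upper bound.** *Some ReLU network is $\delta$-robust on $S$ and has at most*
$$J\,\big\lceil32\max\{1,\tau(\delta)\}\ln n\big\rceil$$
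*first-layer rows, each of $\ell_1$ norm one. Randomized rounding of an optimal solution of (2) finds these rows with probability at least $1/2$.*

Suppose that any rank-$k$ classifier achieves radius $(1+\eta)\delta$, where $\eta\le1$. Rounding (2) then achieves radius $\delta$ with $O(\eta^{-1}kJ\log n)$ first-layer neurons of zero spread. For inputs in $[0,1]^d$ and the customary budget $\delta=8/255$, we have $J\le4$.

**Approximate compressibility.** A layer that is compressible but has not been pruned may have full rank. It still limits what an operator-norm argument can certify.

**Corollary 3.3.** *Let the labels be $\pm1$. Suppose the score $g(x)=G(Wx)$ satisfies $y\,g(x)\ge\gamma>0$ on $S$, where $G$ is $L$-Lipschitz in $\ell_\infty$. Suppose the row $\ell_1$ norms of $W$ are $(1,k,\epsilon)$-compressible. If the certified radius $\gamma/(L\|W\|_\infty)$ is at least $\delta>0$, then*
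$$k\ge(1-\epsilon)\,\frac{2\delta}{D}\,\kappa_\infty(S,\delta).$$

On the datasets of Theorem 3.1(b), fix any $\epsilon<1$ and let $k=o(n^{1+1/r})$. The certified radius is then at most $(1+o(1))\delta^*/(r+2)$, while an unrestricted network certifies $\delta^*$. This loss remains even if the estimate in Theorem 3.1(a) of Barsbey et al. is replaced by the exact operator norm and $L$ is computed exactly. The corollary does not cover certificates that merge the first two layers into an alignment term. Once the layer is pruned, (1) applies regardless of the certificate.

## 4 Examples

We now give two further settings in which the rank must be quadratic.

**Random data.** The effect in the motivating example also occurs without a designed dataset.

**Proposition 4.1.** *Fix $\rho\in(1/\sqrt2,1]$. There is a constant $C$ with the following property. Draw $n$ independent inputs from $\mathcal N(0,I_d)$, where $n$ is even and $d\ge n^C$. Label the first half positive and the rest negative, and let $\pi$ be uniform on the samples. With probability tending to one as $n\to\infty$, every rank-$k$ classifier satisfies*
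$$\mathrm{RA}_\pi(\rho\delta^*)\le\tfrac12+Ck/n^2$$
*against $\ell_\infty$ attacks.*

**Other attack norms.** Barsbey et al. observe similar empirical trends for $\ell_2$ and $\ell_\infty$ attacks. In the worst case and near the optimal radius, $\ell_2$ differs from every other $\ell_p$ norm.

**Proposition 4.2.** *We have $K_2(n,1)\le n-1$. For each $p\in[1,\infty]$ with $p\neq2$, there is $\rho_p<1$ such that $K_p(n,\rho)=\Theta_{p,\rho}(n^2)$ for every fixed $\rho\in(\rho_p,1]$.*

## 5 Related work

**Compressibility and robustness.** Savostianova et al. (2023) relate the vulnerability of low-rank networks to their conditioning. Barsbey et al. (2026) treat neuron and spectral compressibility together, and also prove lower bounds on the operator norms of individual layers. Our lower bounds concern the predictions themselves.

**Robust memorization.** Yu et al. (2024) show that width $d$ can be necessary for optimal $\ell_\infty$ robustness when $n>d$. Egosi et al. (2025) prove width bounds that are logarithmic in $n$, with an achievable radius that shrinks with $d$. The closest results are those of Kim et al. (2025). They prove a first-layer width bound of $\rho^2\min\{n-1,d\}$ for $p\ge2$, and of $\min\{n-1,d\}$ for $p=\infty$ and $\rho>1/2$. The collision argument in Lemma A.1 and the sequential construction in Lemma A.2 follow this literature.

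**Dimension reduction.** SqueezeFit (McWhirter et al., 2018) is a semidefinite relaxation of the Euclidean version of our rank problem, and (2) plays a similar role for $\ell_\infty$. Lemma A.3 is a known total-sensitivity bound (see Langberg & Schulman, 2010). Our rounding borrows the use of signed sums at several scales from Verbin & Zhang (2012).

**Extremal graphs.** Graphs without short cycles are a classical obstruction for spanners and metric embeddings (Althöfer et al., 1993; Matoušek, 1996). Our problem depends instead on graphs with few short paths between any two vertices. Faudree & Simonovits (1983) bounded their density, and we use the matching construction of Conlon (2019). Lemma A.5 is an edge-cut analogue of the theta-graph bound of Bukh & Tait (2020). Its proof adapts the counting of degenerate closed walks in Janzer (2023) and Janzer & Sudakov (2024).

**Comparison to previous research.** To our knowledge, Theorem 3.1 is the first superlinear lower bound in $n$ on the rank or width needed for robustness at unrestricted depth. For $\ell_\infty$ attacks in unrestricted dimension, it improves the bounds of Kim et al. by a factor of order $n^{1/r}$ at every fixed $\rho$, and it is tight. The width bounds above are worst-case statements, while Theorem 3.2 gives two-sided bounds for each dataset.

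## 6 Conclusion and future work

We have determined the worst-case order of the first-layer rank needed to preserve any fixed fraction of the $\ell_\infty$ robustness of a finite dataset. Part of the tension described by Barsbey et al. is unavoidable, even on linearly separable data. Sparse rows of equal norm achieve the best possible order, and a linear program estimates the requirement on a given dataset.

**Future work.** Our worst-case bounds let $d$ grow with $n$. The sharp joint dependence on $n$, $d$ and $\rho$ remains open, as do the exponents for finite $p\ne2$ at small $\rho$. Our constructions guarantee robustness on the given samples and do not address generalization.

## Appendix A: Proofs

Five lemmas precede the proofs of the main results. We say that $w$ *covers* a conflict with difference $z$ at radius $\delta$ if
$$\|w\|_*\le1\quad\text{and}\quad|\langle w,z\rangle|\ge2\delta.$$

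**Lemma A.1.** *If $x\mapsto G(Wx)$ is $\delta$-robust at both samples of a conflict, then some vector in the row space of $W$ covers that conflict at radius $\delta$.*

*Proof.* Let $z=x-x'$ be the difference. Suppose $\|z-v\|<2\delta$ for some $v\in\ker W$, and put $\xi=(z-v)/2$. Then $\|\xi\|<\delta$ and $W(x-\xi)=W(x'+\xi)$, which contradicts robustness. Hence $\operatorname{dist}(z,\ker W)\ge2\delta$. By duality, this distance is the maximum of $\langle w,z\rangle$ over $w\in(\ker W)^\perp$ with $\|w\|_*\le1$. ∎

**Lemma A.2.** *Suppose $W$ has $k$ rows of dual norm at most one, and every conflict is covered at radius $\delta$ by some row. Then some ReLU network with first-layer matrix $W$ is $\delta$-robust on $S$, and its hidden layers have at most $k+|\mathcal Y|+2$ neurons.*

*Proof.* Let $h(x)=\phi(Wx+b)$, with $b$ large enough that $Wx_v+b\ge0$ for every sample. Then $\|h(x_u)-h(x_v)\|_\infty\ge2\delta$ for every conflict, and $\|h(x+\xi)-h(x)\|_\infty\le\|\xi\|$ for all $x,\xi$. Define the logits
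$$g_y(x)=-\min\Big\{2\delta,\ \min_{v:\,y_v=y}\|h(x)-h(x_v)\|_\infty\Big\}.$$
At $x_v+\xi$ with $\|\xi\|<\delta$, the correct logit exceeds $-\delta$ and all others are below $-\delta$.

To compute the logits, let the later layers carry $h(x)$, one running maximum and $|\mathcal Y|$ running minima. These values are nonnegative and pass through $\phi$ unchanged. One further neuron performs the updates one at a time, using $\max(s,t)=s+\phi(t-s)$ and $\min(s,t)=s-\phi(s-t)$. ∎

For two classes, the score $(g_{+1}-g_{-1})/2$ has margin $\delta$ and is a $1$-Lipschitz function of $Wx$. Under $\ell_\infty$ attacks it therefore certifies radius $\delta$ in the sense of Corollary 3.3.

**Lemma A.3.** *Let $E\subseteq\mathbb R^d$ be a subspace of dimension at most $k$, and put $s_i=\max\{|w_i|:w\in E,\ \|w\|_1\le1\}$. Then $\sum_i s_i\le k$.*

*Proof.* Let row $i$ of a matrix $M$ be a maximizer for $s_i$, with its sign chosen so that $M_{ii}=s_i$. Since $M$ has rank at most $k$, it has at most $k$ nonzero eigenvalues, counted with multiplicity. Each has modulus at most $\|M\|_\infty\le1$. Hence $\sum_i s_i=\operatorname{tr}M\le k$. ∎

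**Lemma A.4.** *Consider $\ell_\infty$ attacks and $0\le\theta<2\delta\le D$. Let $H$ be a set of $m\geq1$ conflicts such that, for each coordinate $i$, at most $T$ of them have $|z_i|>\theta$. Let $\pi$ choose a uniform conflict in $H$ and then one of its two samples uniformly. Every rank-$k$ classifier satisfies*
$$\mathrm{RA}_\pi(\delta)\le\frac12+\frac{Tk\,(D-\theta)}{2m\,(2\delta-\theta)}.$$

*Proof.* Take $s_i$ from Lemma A.3 for the row space of $W$. Let $m'$ be the number of conflicts in $H$ at both of whose samples the classifier is $\delta$-robust. For each of them, Lemma A.1 gives $w$ in the row space with $\|w\|_1\le1$ and
$$2\delta\le\sum_i|w_i||z_i|\le\theta+(D-\theta)\sum_{i:\,|z_i|>\theta}s_i.$$
Summing over these conflicts gives $m'(2\delta-\theta)\le(D-\theta)Tk$. Every other conflict has at most one robust sample, so $\mathrm{RA}_\pi(\delta)\le\frac12+\frac{m'}{2m}$. ∎

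**Lemma A.5.** *Let $r\ge3$ be odd. Let $H$ be a nonempty bipartite graph with at most $n$ vertices and minimum degree at least $\Delta>0$. Suppose that for all $a,b$ on opposite sides, some set $F_{ab}$ of at most $t$ edges meets every walk of length $r$ from $a$ to $b$. Then*
$$t\ge r^{-2}\,(\Delta^r/n)^{1/(r-1)}.$$

*Proof.* Let $N_{uv}=(\deg u\cdot\deg v)^{-1/2}$ when $uv$ is an edge, and $N_{uv}=0$ otherwise. This symmetric matrix has eigenvalue $1$, and
$$\sum_v(N_{uv})^2\le1/\Delta\quad\text{for every }u.\tag{3}$$
In particular, $\operatorname{tr}N^2\le n/\Delta$ and $\operatorname{tr}N^{2r}\ge1$.

For $a,b$ on opposite sides, every walk counted by $(N^r)_{ab}$ uses an edge of $F_{ab}$ at some step $j$. Hence
$$(N^r)_{ab}\le\sum_{j=1}^r\ \sum_{(u,v):\,uv\in F_{ab}}(N^{j-1})_{au}\,N_{uv}\,(N^{r-j})_{vb}.$$
Given $a$ and $j$, only one orientation of each edge contributes, because $H$ is bipartite. There are thus at most $rt$ nonzero terms. For $a,b$ on the same side, $(N^r)_{ab}=0$ because $r$ is odd.

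Square the inequality and apply Cauchy–Schwarz. Then extend the inner sum to all $u,v$ and sum over $a,b$. This gives
$$\operatorname{tr}N^{2r}\le rt\sum_{j=1}^r\sum_{u,v}(N^{2j-2})_{uu}\,(N_{uv})^2\,(N^{2r-2j})_{vv}.\tag{4}$$

Put $\alpha_u=(N^{2r-2})_{uu}$. The spectral theorem and Jensen's inequality give $(N^{2q})_{uu}\le\alpha_u^{q/(r-1)}$ for $0\le q\le r-1$. By the weighted AM–GM inequality,
$$(N^{2j-2})_{uu}\,(N^{2r-2j})_{vv}\le\frac{j-1}{r-1}\,\alpha_u+\frac{r-j}{r-1}\,\alpha_v.$$
Substituting into (4) and using (3), we obtain
$$\operatorname{tr}N^{2r}\le\frac{r^2t}{\Delta}\operatorname{tr}N^{2r-2}.$$
Finally, Hölder's inequality applied to the eigenvalues gives
$$\operatorname{tr}N^{2r-2}\le(\operatorname{tr}N^2)^{\frac1{r-1}}(\operatorname{tr}N^{2r})^{\frac{r-2}{r-1}}\le(n/\Delta)^{\frac1{r-1}}\operatorname{tr}N^{2r}.$$
Combining the last two displays proves the claim. ∎

### Main results

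**Proof of Theorem 3.1(a).** For each conflict $\{a,b\}$, choose $w_{ab}$ with
$$\|w_{ab}\|_*=1,\qquad|\langle w_{ab},x_a-x_b\rangle|=\|x_a-x_b\|\ge2\delta^*.$$
For $\ell_\infty$ attacks, take a signed coordinate vector. By Lemma A.2, it suffices to cover all conflicts at radius $\delta^*/r$ with at most $2r^3n^{1+1/r}$ of these vectors. For $r=1$, take them all.

For $r\ge3$, repeatedly choose the vector that covers the most uncovered conflicts. Suppose $m\ge1$ conflicts remain. A random split of the labels into two groups separates each conflict with probability $1/2$. Some split therefore yields a bipartite graph with at least $m/2$ uncovered conflicts as edges. Repeatedly deleting vertices of degree less than $\Delta=m/(2n)$ removes fewer than $m/2$ edges. It leaves a nonempty graph $H$ of minimum degree at least $\Delta$.

Vertices $a,b$ on opposite sides of $H$ have different labels, so $w_{ab}$ is available. Along any walk of length $r$ from $a$ to $b$, the value $\langle w_{ab},x_v\rangle$ changes by at least $2\delta^*/r$ at some step. The edges covered by $w_{ab}$ thus meet every such walk. By Lemma A.5, some $w_{ab}$ covers at least
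$$r^{-2}\Big(\frac{m}{2n^{1+1/r}}\Big)^{\frac r{r-1}}\ge\Big(\frac m{m_0}\Big)^{\frac r{r-1}}$$
uncovered conflicts, where $m_0=2r^2n^{1+1/r}$.

At least one conflict can always be covered. Each step therefore reduces $m$ by at least $\psi(m)=\max\{1,(m/m_0)^{r/(r-1)}\}$. Since $\psi$ is nondecreasing, a step from $m$ to $m'$ satisfies $\int_{m'}^m ds/\psi(s)\ge1$. The number of steps is at most
$$\int_0^\infty\frac{ds}{\psi(s)}=m_0+(r-1)m_0=2r^3n^{1+1/r}.\qquad∎$$

**Proof of Theorem 3.1(b).** We first find a bipartite graph $H$, with sides $A,B$, at most $n$ vertices and $m=\Omega_r(n^{1+1/r})$ edges, that has the following property for a constant $T=T(r)$:

> For each $a\in A$ and $b\in B$, there is a set $F_{ab}$ of at most $T$ edges such that $\operatorname{dist}_{H-F_{ab}}(a,b)\ge r+2$.

For $r=1$, take a balanced complete bipartite graph and $F_{ab}=\{ab\}$. Then $m=\lfloor n^2/4\rfloor$ and $T=1$.

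For $r\ge3$, we use the theorem of Conlon (2019): *for each $r\ge2$ there are $c>0$ and an integer $T_0$ such that, for all large $n$, some graph on $n$ vertices has at least $cn^{1+1/r}$ edges and at most $T_0$ paths of length $r$ between any two vertices.*

Pass to a bipartite subgraph with at least half the edges, and repeatedly delete vertices of degree less than $cn^{1/r}/4$. The resulting graph $H$ has $m\ge cn^{1+1/r}/4$ edges. For large $n$, its minimum degree exceeds $(T_0+2)r$.

Suppose two vertices $a,b$ of $H$ were joined by $T_0+1$ paths of the same length $j<r$. These paths use at most $(T_0+1)r$ vertices. The degree bound lets us grow a path of length $r-j$ from $b$ that otherwise avoids them. This produces $T_0+1$ paths of length $r$ with common endpoints, a contradiction.

Hence at most $T=rT_0$ paths of length at most $r$ join any $a\in A$ to any $b\in B$. Let $F_{ab}$ contain one edge from each. In $H-F_{ab}$, the distance from $a$ to $b$ exceeds $r$ and is odd or infinite. It is therefore at least $r+2$.

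We now construct the dataset. Its samples are the vertices of $H$, labeled by their side. Put $\theta=1/(r+2)$. For each $(a,b)\in A\times B$, introduce the coordinate
$$x_v(a,b)=\min\{1,\ \theta\operatorname{dist}_{H-F_{ab}}(a,v)\}.$$
Add one more coordinate, equal to $\theta$ on $A$ and $0$ on $B$. Thresholding it at $\theta/2$ gives a $(\theta/2)$-robust linear classifier.

All inputs lie in $[0,1]^d$, with $d\le n^2/4+1$. Since $x_a(a,b)=0$ and $x_b(a,b)=1$, every conflict has distance exactly one. Thus $\delta^*=1/2$ and $D=1$.

Along an edge of $H$ outside $F_{ab}$, coordinate $(a,b)$ changes by at most $\theta$. The last coordinate changes by exactly $\theta$ along every edge. Apply Lemma A.4 to the edges of $H$, with $2\delta=\rho$:
$$\mathrm{RA}_\pi(\rho\delta^*)\le\frac12+\frac{Tk(1-\theta)}{2m(\rho-\theta)}.\tag{5}$$
The distribution $\pi$ is label-balanced because every edge has one endpoint on each side. This proves (1).

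If $r$ is the largest odd integer at most $1/\rho$, then $\frac1{r+2}<\rho\le\frac1r$. Part (a) bounds $K_\infty(n,\rho)$ from above, and setting $\mathrm{RA}_\pi=1$ in (1) bounds it from below. For $r=\rho=1$, inequality (5) forces $k\ge\lfloor n^2/4\rfloor$. With two classes, one row per conflict attains this value. ∎

**Proof of Theorem 3.2.** For **(a)**, take a rank-$k$ classifier that is $(1+\eta)\delta$-robust on $S$, and let $s_i$ be as in Lemma A.3 for its row space. By Lemma A.1, every $z\in Z$ satisfies
$$2(1+\eta)\delta\le2\delta+\sum_{i:\,|z_i|\ge2\delta}s_i|z_i|.$$
Thus $\mu=s/\eta$ is feasible in (2), and $\tau(\delta)\le k/\eta$.

For **(b)**, let $\mu$ be optimal and write $\tau=\tau(\delta)$. Define a probability vector by
$$P_i=\frac{\mu_i}{2\tau}+\frac1{2d}.$$
For $j=0,\dots,J-1$, a random row of scale $j$ is
$$w=2^{-j}\sum_{l=1}^{2^j}\omega_l\,e_{i_l},$$
where the indices $i_l\sim P$ and the uniform signs $\omega_l$ are all independent. Every such row has $\|w\|_1\le1$.

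Fix $z\in Z$. Put $u_i=|z_i|/(2\delta)$ and $q_j=\sum_{i:\,u_i\ge2^j}P_i$. Suppose a sampled index has $u_i\ge2^j$. Whatever the other signs are, at least one of its two signs gives $|\langle w,z\rangle|\ge2^{-j}|z_i|\ge2\delta$. A row of scale $j$ therefore covers $z$ with probability at least
$$\tfrac12\big(1-e^{-2^jq_j}\big)\ge\tfrac14\min\{1,2^jq_j\}.\tag{6}$$

There are two cases.

- If every $u_i<2^J$, keep the term $j=\lfloor\log_2u_i\rfloor$ for each $i$ with $u_i\ge1$. Feasibility of $\mu$ then gives
$$\sum_{j=0}^{J-1}2^jq_j\ge\frac12\sum_{i:\,u_i\ge1}P_iu_i\ge\frac1{4\tau}.$$
- If some $u_i\ge2^J$, then $D/(2\delta)\ge2^J$, so the definition of $J$ forces $2^J>d$. Since $q_{J-1}\ge1/(2d)$, we have $2^{J-1}q_{J-1}\ge1/4$.

In both cases, the bounds (6) sum over $j$ to at least $1/(16\max\{1,\tau\})$. Draw $\lceil32\max\{1,\tau\}\ln n\rceil$ independent rows at each scale. The probability that none covers $z$ is at most $n^{-2}$. By a union bound, all conflicts are covered with probability at least $1/2$.

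Discard zero rows and rescale the others to $\ell_1$ norm one, which preserves covering. Lemma A.2 completes the proof. ∎

**Proof of Corollary 3.3.** Every $z\in Z$ satisfies $2\gamma\le L\|Wz\|_\infty$. Hence some row $w$ has $|\langle w,z\rangle|\ge2\delta\|W\|_\infty$. The vector $w/\|W\|_\infty$ covers $z$ at radius $\delta$, and $\|w\|_1\ge(2\delta/D)\|W\|_\infty$.

By Lemma A.2, at least $\kappa_\infty(S,\delta)$ distinct rows arise in this way. Let $\nu$ be the vector of row $\ell_1$ norms. Compressibility gives
$$k\|W\|_\infty\ge(1-\epsilon)\|\nu\|_1\ge(1-\epsilon)\,\kappa_\infty(S,\delta)\,\frac{2\delta}{D}\,\|W\|_\infty.\qquad∎$$

**Proof of Proposition 4.1.** Choose $\alpha<1$ and $\vartheta$ with $1/\sqrt2<\vartheta<\alpha\rho$. Choose an integer $j\ge1$ with $2\vartheta^2>1+1/j$, and put $\Lambda=2\sqrt{\ln d}$.

Each coordinate $z_i$ of a conflict has law $\mathcal N(0,2)$. For fixed $t>0$, the probability that $|z_i|\ge t\Lambda$ lies between $d^{-t^2-o(1)}$ and $2d^{-t^2}$. We bound the probabilities of four events.

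1. Some conflict has $\|z\|_\infty<\alpha\Lambda$. The probability is at most $n^2\exp(-d^{1-\alpha^2-o(1)})$.
2. Some conflict has $\|z\|_\infty>2\Lambda$. The probability is at most $2n^2d^{-3}$.
3. In some coordinate, two disjoint conflicts both have $|z_i|>\vartheta\Lambda$. By independence, the probability is at most $4n^4d^{1-2\vartheta^2}$.
4. In some coordinate, one sample differs from $2j$ others by more than $\vartheta\Lambda$. Then $j$ of these differences have the same sign, so their average exceeds $\vartheta\Lambda$ in magnitude. For fixed samples this average has law $\mathcal N(0,1+1/j)$. The probability is at most $2n^{j+1}d^{1-2\vartheta^2/(1+1/j)}$.

All four bounds tend to zero if $d\ge n^C$ and $C$ is large enough. Suppose none of the events occurs. A bipartite graph without two disjoint edges is a star, apart from isolated vertices. Hence, in each coordinate, fewer than $2j$ conflicts have $|z_i|>\vartheta\Lambda$.

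Apply Lemma A.4 to all $m=n^2/4$ conflicts, with $T=2j$, $\theta=\vartheta\Lambda$ and $\delta=\rho\delta^*$. The distribution $\pi$ is uniform, $D\le2\Lambda$ and $2\delta\ge\alpha\rho\Lambda$. Therefore
$$\mathrm{RA}_\pi(\rho\delta^*)\le\frac12+\frac{8jk}{(\alpha\rho-\vartheta)\,n^2}.\qquad∎$$

**Proof of Proposition 4.2.** For $p=2$, project orthogonally onto the span of $Z$, which has dimension at most $n-1$. This preserves the distance of every conflict and does not lengthen perturbations. The nearest-neighbor rule on the projected data is therefore $\delta^*$-robust.

The quadratic upper bound and the case $p=\infty$ follow from Theorem 3.1. Let $1\le p<\infty$ with $p\ne2$. Identify $\mathbb R^{2^n}$ with the functions of a uniform $\omega\in\{\pm1\}^n$. We use normalized $L_p$ norms and the pairing $\mathbb E[wz]$, which does not affect the ratio $\rho$.

Split the indices into two classes $A,B$ as evenly as possible. Set $x_a=1+\omega_a$ for $a\in A$ and $x_b=-\omega_b$ for $b\in B$. For each of the $m=\lfloor n^2/4\rfloor$ conflicts $e=(a,b)$, put
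$$z_e=1+\omega_a+\omega_b,\qquad\chi_e=\omega_a\omega_b.$$
All $z_e$ have the same norm, $2\delta^*$. Since $z_e$ never vanishes,
$$\frac{d}{dt}\,\|z_e-t\chi_e\|_p^p\,\Big|_{t=0}=-\frac p4\,(3^{p-1}-3)\ne0.$$
There are thus $t\ne0$ and $\rho_p<1$, depending only on $p$, with $\|z_e-t\chi_e\|_p=2\rho_p\delta^*$.

Suppose a rank-$k$ classifier is $\rho\delta^*$-robust, where $\rho>\rho_p$. Lemma A.1 gives vectors $w_e$ in its row space with $\|w_e\|_*\le1$ and $\mathbb E[w_ez_e]\ge2\rho\delta^*$. The matrix $M_{ef}=\mathbb E[w_e\chi_f]$ has rank at most $k$, and
$$t\,M_{ee}\ge2(\rho-\rho_p)\delta^*.$$

Every polynomial $Q$ of degree two on the cube satisfies $\|Q\|_p\le C_p\|Q\|_2$, where $C_p=\max\{1,p-1\}$. For $p\le2$ this is monotonicity of norms, and for $p>2$ it is hypercontractivity (O'Donnell, 2014, Theorem 9.21). The $\chi_f$ are orthonormal, so by duality each row of $M$ has Euclidean norm at most $C_p$. The standard inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ (cf. Alon, 2009) now gives
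$$k\ge\Big(\frac{2(\rho-\rho_p)\delta^*}{t\,C_p}\Big)^2m.$$
Since $\delta^*$ depends only on $p$, the right-hand side is $\Omega_{p,\rho}(n^2)$. ∎
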